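\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}

\title{Count Network Autoregression beyond the Unit Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the log-linear Poisson network autoregression with network effect $\beta_1\ge0$ and momentum effect $\beta_2\ge0$, for which the existing theory requires $\beta_1+\beta_2<1$. We find its exact stability region on every undirected network of bounded degree, finite or infinite. If the copula has no common shock, a stationary solution exists for some intercept if and only if $\beta_2+\beta_1\rho\le1$, where $\rho$ is the spectral radius of the random walk on the network. The unit root is therefore the boundary only for amenable networks. An analogous condition is sufficient for directed and weighted networks, and it is sharp for transitive ones. The region depends on the copula: arbitrarily weak Clayton dependence reduces it to $\beta_1+\beta_2\le1$. On random regular networks with independent noise, the time to explosion drops from exponential to at most logarithmic in the network size at the new threshold, and likelihood inference is valid below it.
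\end{abstract}

\noindent\textbf{Keywords}: amenability, branching random walk, copula, increasing dimension, multivariate count time series, stationarity.\\[1ex]
\noindent\textbf{AMS 2020 subject classification:} 62M10, 60K35

\tableofcontents

\section{Introduction}

Counts recorded over time on the nodes of a large network arise in epidemiology, criminology and social media. The first question about an autoregressive model for such data is which parameter values keep it from exploding. The aim of this work is to answer that question for the log-linear Poisson network autoregression (PNAR) of \citet{AF24}. The answer depends on the geometry of the network and on the contemporaneous dependence, and it can reach far beyond the unit root.

\subsection{Related Work}

The log-linear Poisson autoregression is due to \citet{FT11}. \citet{F20} extended it to vectors by placing a copula on the waiting times of Poisson processes. In fixed dimension, \citet[Thm.~5]{DT19} proved stationarity when the matrix of absolute coefficients has spectral radius below one. For the related univariate softplus model, \citet{LZ26} recently showed that a negative intercept makes the unit root itself stationary, and that no stationary solution exists past it.

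\subsection{Network Time Series}

A network autoregression has a network effect $\beta_1$ and a momentum effect $\beta_2$. When the number of nodes $N$ grows, the standard stability condition is
\begin{equation}\label{classical}
|\beta_1|+|\beta_2|<1 .
\end{equation}
It is used by \citet{Z17} for continuous data, by \citet[Thm.~2]{AF24} for the log-linear PNAR model and, in terms of Lipschitz constants, by \citet{AF23} for nonlinear models. The time-uniform mean-field results of \citet{K26} also assume contraction.

Condition \eqref{classical} involves neither the network nor the copula, as \citet{AF23} emphasize. Estimation is usually confined to the region it defines \citep{ATF23}. Yet its boundary is reached in practice. The log-linear fit to the Chicago burglary data in \citet{AF24} has a negative intercept and $\hat\beta_1+\hat\beta_2=0.999$. It is natural to ask whether this boundary belongs to the model or to the method of proof. We know of no stability result on the other side of it.

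\subsection{Our contribution}

Let $\beta_1,\beta_2\ge0$. Theorem~\ref{T1} shows that, on an undirected network of bounded degree and for a copula without a common shock, a stationary solution exists for some intercept if and only if
\[
\beta_2+\beta_1\rho\le1 .
\]
Here $\rho$ is the spectral radius of the random walk on the network. It equals one for lattices and is smaller for networks that expand. Theorem~\ref{T2} treats directed and weighted networks with no bound on the degrees. Theorem~\ref{T3} determines which exchangeable copulas destroy the additional stability. In particular, the two copulas compared in the data analysis of \citet{AF24} have different stability regions. Theorems~\ref{T4} and~\ref{T5} give the consequences for large finite networks and for inference.

The mechanism is as follows. On the logarithmic scale the model is close to a linear recursion censored at zero. A negative intercept holds most nodes near zero, so an explosion has to start from a local shock. That shock grows only if the autoregression amplifies it faster than the network dilutes it.

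Related effects of expansion are known for branching random walk, where $1/\rho$ is the threshold for local survival \citep{BP94}. They are also known for bootstrap percolation \citep{BPP06} and noisy majority dynamics \citep{DG25}. On a directed tree with unit coefficients, the censored recursion is that of the parking process \citep{A23}. We borrow the strategy of tracing a large value back to a cluster of noise from \citet{T80}, the bound on greedy lattice animals from \citet{C93}, and disagreement paths from \citet{BM94}. Two further steps give the exact threshold. One is an energy inequality for space-time clusters (Lemma~\ref{Lenergy}). The other replaces the random coefficients of the recursion by the range of a branching random walk (Lemma~\ref{Lbrw}).

\subsection{Outline}

Section~\ref{S2} states the stability results, Section~\ref{S3} treats inference and Section~\ref{S4} applies the results to specific networks. All proofs are in the Appendix.

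\paragraph{Notation:} We write $a_+=\max(a,0)$ and use $\preceq$ for the entrywise order. Functions act on vectors entrywise. The vector of ones is $\one$, the $i$-th unit row vector is $e_i$, and $|\cdot|_1$ is the $l^1$-norm. For a nonnegative matrix $\mathbf M$, $\mx{\mathbf M}$ is the supremum of its entries. For a finite index set $B$, $\mathbf M_B$ is the principal submatrix and $\rho(\mathbf M_B)$ its spectral radius. The letters $c$ and $C$ denote generic positive constants.

\section{Stability results beyond the unit root}\label{S2}

\subsection{Log-linear PNAR(1) model}

The set of nodes $V$ is finite or countable. The weight matrix $\W=(w_{ij})$ is nonnegative, its rows sum to one, and each row has finitely many nonzero entries. The network is called \emph{undirected} if $w_{ij}=a_{ij}/n_i$, where $(a_{ij})$ is a symmetric $0$--$1$ matrix with zero diagonal and $n_i=\sum_ja_{ij}\ge1$.

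A copula is the law of a family $(U_i)_{i\in V}$ of uniform variables on $(0,1)$. The \emph{innovations} $(U_{i,l,t})_{i\in V}$, $l\ge1$, $t\in\mathbb Z$, are independent copies of this family. The waiting times $X_{i,l,t}=-\log U_{i,l,t}$ define unit rate Poisson processes
\[
\Pi_{i,t}(\lambda)=\max\{k\ge0: X_{i,1,t}+\dots+X_{i,k,t}\le\lambda\}.
\]
The model is
\begin{equation}\label{model}
Y_{i,t}=\Pi_{i,t}(e^{\nu_{i,t}}),\qquad \boldsymbol\nu_t=\beta_0\one+\G\Z_{t-1},\qquad \Z_t=\log(\one+\Y_t),
\end{equation}
where $\G=\beta_1\W+\beta_2\mathbf I$. Throughout, $\beta_1,\beta_2\ge0$ and $s=\beta_1+\beta_2>0$.

A \emph{solution} is a family of finite random variables that satisfies \eqref{model} almost surely for all $i\in V$ and $t\in\mathbb Z$. Any invariant law of the Markov chain \eqref{model} gives a solution on an enlarged probability space. A solution is \emph{stable} if it is strictly stationary and ergodic, is a function of present and past innovations, and has $\sup_i\E Y_{i,t}^r<\infty$ for all $r\ge1$. A stable solution is also stationary in the sense of \citet[Def.~1]{Z17}, because $\sum_i\omega_iY_{i,t}$ converges almost surely for summable weights $\omega_i$.

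We say that the copula has \emph{no common shock} if the following holds.
\begin{itemize}
\item[A1] There are $u,q\in(0,1)$ such that $\Pb(U_i>u\text{ for all }i\in B)\le q^{|B|}$ for every finite $B\subset V$.
\end{itemize}
The independence copula satisfies A1. So does a Gaussian copula whose correlation matrix has $\sup_i\sum_j|R_{ij}|\le L$, such as the AR-1 copula. Indeed, if all the latent normal variables in $B$ exceed one, their sum exceeds $|B|$, which has probability at most $e^{-|B|/(2L)}$.

\subsection{Undirected networks}

For an undirected network define
\[
\rho=\sup\{\rho(\W_B):B\subset V\text{ finite}\}.
\]
A finite network has $\rho=1$. For an infinite connected network, $\rho=\limsup_m(\W^m)_{ii}^{1/m}$ is the spectral radius of \citet{K59}. If the degrees are bounded, then $\rho=1$ exactly when the network is amenable, that is, when it has finite sets with arbitrarily small ratio of boundary to volume \citep[Thm.~10.3]{W00}.

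\begin{theorem}\label{T1}
Consider model \eqref{model} on an undirected network with degrees at most $d$.
\begin{enumerate}
\item Suppose that $\beta_2+\beta_1\rho\le1$ and A1 holds. There is a constant $\beta_*=\beta_*(d,s,u,q)$ such that a stable solution $\{\Y^*_t\}$ exists for every $\beta_0\le\beta_*$. If $\{\Y_t\}$ starts from a fixed state $\Y_0$ with finitely many nonzero counts, then $\sup_i\Pb(Y_{i,t}\ne Y^*_{i,t})\le Ce^{-t}$, where $C$ depends on $\Y_0$.
\item If $\beta_2+\beta_1\rho>1$, there is no solution, whatever the intercept and the copula.
\end{enumerate}
\end{theorem}

Thus stationary solutions with $\beta_1+\beta_2>1$ exist precisely on nonamenable networks. The critical case is stable, and it still has all moments and exponential forgetting.

\begin{rem}
Some restriction on the intercept is unavoidable. If $s\ge1$ and $\beta_0>1$, there is no solution on any network; see the end of Section~\ref{Aprel}. By monotonicity, the region $\beta_2+\beta_1\rho\le1\le s$ therefore has a finite critical intercept, with a solution below it and none above it.
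\end{rem}

\begin{rem}
Part 1 remains true for real coefficients if $\beta_1$ and $\beta_2$ are replaced by their positive parts in the hypothesis and in $s$. The domination \eqref{dom} then holds with the corresponding matrix. The solution is obtained from Lemma~\ref{Lcouple}(2) and the Borel--Cantelli lemma, in place of monotonicity.
\end{rem}

\subsection{Directed and weighted networks}

For a general weight matrix the relevant quantity is the largest influence of one node on another after $m$ steps. Define
\[
\gamma=\limsup_{m\to\infty}\mx{\W^m}^{1/m}.
\]
For undirected networks of bounded degree $\gamma=\rho$. Call $\W$ \emph{transitive} if for all nodes $i,j$ some permutation of $V$ preserves $\W$ and maps $i$ to $j$.

\begin{theorem}\label{T2}
Consider model \eqref{model} with an arbitrary weight matrix.
\begin{enumerate}
\item Suppose that A1 holds and $K=\sum_{k\ge0}\mx{\G^k}<\infty$, as is the case when $\beta_2+\beta_1\gamma<1$. Then a stable solution exists for all $\beta_0$ below a constant that depends only on $K,s,u,q$.
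\item If $\W$ is transitive and $\beta_2+\beta_1\gamma>1$, there is no solution, whatever the intercept and the copula.
\end{enumerate}
\end{theorem}

Part 1 does not require $\G$ to be a contraction in any norm. It asks only that the response of a single node to a shock at a single node be summable.

\subsection{Effect of the copula}

\begin{theorem}\label{T3}
Let $V$ be infinite, and let the copula be exchangeable and violate A1. Then, for every weight matrix, model \eqref{model} has a solution for some intercept if and only if $\beta_1+\beta_2\le1$.
\end{theorem}

On an infinite undirected network of bounded degree, Theorems~\ref{T1} and~\ref{T3} settle all exchangeable copulas. The threshold is $\beta_2+\beta_1\rho=1$ if A1 holds and $\beta_1+\beta_2=1$ if it fails.

\begin{ex}
The Clayton copula with parameter $\vartheta>0$ is the law of $U_i=(1+E_i/F)^{-1/\vartheta}$, where $F$ is gamma distributed and the $E_i$ are independent standard exponential variables. The probability $\Pb(U_i>u\mid F)=1-\exp\{-F(u^{-\vartheta}-1)\}$ has essential supremum one for every $u<1$. Hence A1 fails, however small $\vartheta$ is. By contrast, the Gaussian AR-1 copula satisfies A1 however close its parameter is to one.
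\end{ex}

\subsection{Large finite networks}

By Theorem~\ref{T1}, no finite undirected network is stable when $s>1$. The question there is how long the process lasts. For $\eta>0$ put
\[
\kappa=\inf\{|B|:\rho(\G_B)>1\},\qquad \kappa_\eta=\inf\{|B|:\rho(\G_B)\ge1+\eta\},
\]
with $\inf\emptyset=\infty$. Note that $\rho(\G_B)=\beta_2+\beta_1\rho(\W_B)$. So $\kappa$ is the size of the smallest group of nodes that can sustain an explosion alone. For a network with $N$ nodes let
\[
\tau=\inf\{t\ge1:\max_iZ_{i,t}>N\}.
\]

\begin{theorem}\label{T4}
Consider model \eqref{model} with $s>1$ and $\Y_0=\mathbf 0$, on an undirected network with $N<\infty$ nodes and degrees at most $d$.
\begin{enumerate}
\item If A1 holds and $\beta_0\le\beta_*$, then $\Pb(\tau\le T)\le CNTe^{-c\kappa}$ for all $T$. The constants depend only on $d,u,q$.
\item For the independence copula, any $\beta_0$ and $0<\eta\le s-1$, we have $\E\tau\le C^{\kappa_\eta}\log N$. The constant depends only on $\beta_0$ and $\eta$.
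\end{enumerate}
\end{theorem}

\section{Likelihood inference for increasing network size}\label{S3}

Let $\tb=(\beta_0,\beta_1,\beta_2)^\top$ have true value $\tb_0$, and put $\rb_{i,t}=(1,(\W\Z_{t-1})_i,Z_{i,t-1})^\top$. The quasi log-likelihood of \citet{AF24} and its negative Hessian are
\[
l_{NT}(\tb)=\sum_{t=1}^T\sum_{i=1}^N\bigl(Y_{i,t}\tb^\top\rb_{i,t}-e^{\tb^\top\rb_{i,t}}\bigr),\qquad
\Hb_{NT}(\tb)=\sum_{t=1}^T\sum_{i=1}^Ne^{\tb^\top\rb_{i,t}}\rb_{i,t}\rb_{i,t}^\top .
\]
Let $\hat\tb$ maximize $l_{NT}$ over $\mathbb R^3$, without a stationarity constraint.

\begin{theorem}\label{T5}
Consider model \eqref{model} with the independence copula, $\Y_0=\mathbf 0$ and fixed $\tb_0$ with $\beta_0\le\beta_*$. Let the networks be undirected, with $N\to\infty$ nodes and degrees at most $d$. Suppose that $T=T_N\ge2$ and $\kappa/\log(NT)\to\infty$. Then $\hat\tb$ exists with probability tending to one, $\hat\tb-\tb_0=O_p((NT)^{-1/2})$, and
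\[
\Hb_{NT}(\hat\tb)^{1/2}(\hat\tb-\tb_0)\xrightarrow{d}N(\mathbf 0,\mathbf I_3).
\]
\end{theorem}

The temporal size may be bounded. No mixing condition and no limit of the information matrix is assumed. The usual Wald statistics thus apply on both sides of the unit root.

\subsection{Further discussion}

\paragraph{Other models:} The proof of Theorem~\ref{T2} uses only monotonicity and comparison with a censored linear recursion. It therefore covers the censored network autoregression $\Y_t=(\beta_0\one+\G\Y_{t-1}+\boldsymbol\varepsilon_t)_+$ with independent standard normal errors. In the Appendix one takes $\Z_t=\Y_t$, $b=-\beta_0$, $\xi=\chi=|\varepsilon|$ and $\zeta=(\beta_0+\varepsilon)_+$.

\paragraph{Limitations:} The constant $\beta_*$ is not optimized, and we do not claim that the Chicago estimates are covered by it. We do not prove uniqueness among all solutions. We also leave open the critical case for directed networks, necessity for negative coefficients, and Theorem~\ref{T5} for dependent copulas.

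\section{Applications}\label{S4}

\subsection{Lattices and trees}

Assume A1. Lattices have $\rho=1$, so for these spatial networks the unit root is the true boundary. The $d$-regular tree has
\[
\rho=\rho_d=2\sqrt{d-1}/d
\]
\citep{K59}. When $\beta_2=0$, the stable range is $\beta_1\le5/3$ for $d=10$, and it contains $\beta_1=5$ for $d=100$.

Direction matters. Suppose that each node follows at least $d$ others with equal weights, and that there is at most one directed path between any two nodes. Then $\gamma\le1/d$, regardless of the numbers of followers. In the tree where each node follows exactly $d$ others and has one follower, the threshold is $\beta_2+\beta_1/d=1$. It lies beyond the value given by the $l^2$ operator norm of $\W$, which is $d^{-1/2}$. Reversing every edge of this tree gives $\gamma=1$.

\subsection{Random regular networks}

\begin{corollary}\label{Cor}
Consider model \eqref{model} with the independence copula, $\Y_0=\mathbf 0$ and $s>1$. Fix $d\ge3$.
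\begin{enumerate}
\item Suppose that $\beta_2+\beta_1\rho_d<1$ and $\beta_0\le\beta_*$. On a uniformly random $d$-regular network, $e^{cN}\le\tau\le e^{CN}$ with probability tending to one. The conclusion of Theorem~\ref{T5} holds whenever $T\ge2$ and $\log T=o(N)$.
\item If $\beta_2+\beta_1\rho_d>1$, then $\E\tau\le C\log N$ for each fixed $\beta_0$, on every $d$-regular network.
\end{enumerate}
\end{corollary}

\appendix
\section{Appendix}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

A \emph{point} is a pair $x=(i,t)$. Let $\Y^{[t_0]}$ be the process that vanishes at times $t\le t_0$ and obeys \eqref{model} afterwards. Since $\G$ is nonnegative, $\Y^{[t_0]}$ increases as $t_0\to-\infty$. If the limit is finite, each coordinate is eventually constant, so the limit is a solution. It is a time-invariant function of the present and past innovations, hence stationary and ergodic. To obtain a stable solution it is therefore enough to bound the moments of $Y^{[t_0]}_{i,t}$ uniformly in $i$ and $t_0$.

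\subsection{Preliminary lemmas}\label{Aprel}

\begin{lemma}\label{Lup}
Under A1 there are a constant $c_0>0$ and variables $\xi_x\ge0$ such that
\[
\log\{1+\Pi_x(e^\nu)\}\le\max\{\xi_x,\nu_++c_0\}\quad\text{for all }\nu\in\mathbb R .
\]
For every $r>0$ there is $M_r\ge1$ with $\E\exp(r\sum_{x\in B}\xi_x^2)\le M_r^{|B|}$ for all finite sets of points $B$. The constants $c_0$ and $M_r$ depend on the copula only through $u$ and $q$.
\end{lemma}

\begin{proof}
Call a waiting time long if it is at least $\ell=-\log u$. Let $h$ be the binary entropy function, and choose $\epsilon<1/2$ so that $\bar q=e^{h(\epsilon)}q^{1-\epsilon}<1$. Say that $n\ge0$ is fast at $x$ if at most $\epsilon n$ of the first $n$ waiting times at $x$ are long.

Fix integers $n_x$, $x\in B$. At each $x$ the positions of the long waiting times can be chosen in at most $e^{h(\epsilon)n_x}$ ways. By A1 and independence over $(l,t)$, the probability that every $n_x$ is fast at $x$ is at most $\prod_x\bar q^{\,n_x}$. Hence the largest fast integer $J_x$ is finite. The variables $\xi_x=\log(1+J_x)$ satisfy the moment bound with $M_r=\sum_{n\ge0}e^{r\log^2(1+n)}\bar q^{\,n}$.

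If $\Pi_x(\lambda)=n>J_x$, then $\lambda\ge\epsilon\ell n$. This gives the first claim with $c_0=\log\{1+1/(\epsilon\ell)\}$.
\end{proof}

Put $b=-(\beta_0+sc_0)/2$, and suppose that $b>0$. Define $z_t=0$ for $t\le t_0$, and
\begin{equation}\label{zrec}
z_t=\max\{\xi_t,(\G z_{t-1}-b\one)_+\},\qquad t>t_0 .
\end{equation}
Lemma~\ref{Lup} and induction show that every process $\Y^{[t_1]}$ with $t_1\ge t_0$ satisfies
\begin{equation}\label{dom}
\Z_t\preceq c_0\one+z_t,\qquad \boldsymbol\nu_t\preceq\G z_{t-1}-2b\one .
\end{equation}

The next lemma gives all the explosion results and holds for every copula. Put $\zeta_x=\log\{1+\Pi_x(e^{\beta_0})\}$.

\begin{lemma}\label{Lexp}
Let $k\ge1$ and $a>1$. Let $f_0,f_1,\dots$ be finitely supported probability row vectors with $f_n\G^k\succeq af_{n+1}$, and put
\[
L=1+\frac{2(1+|\beta_0|)}{a-1}\sum_{h=0}^{k-1}s^h .
\]
If \eqref{model} holds at the times $t-nk,\dots,t$, then $f_0\Z_t\ge a^n$ on an event that is determined by the innovations at these times and has probability at least $\frac12\Pb(f_n\zeta_0\ge L)$. In particular, there is no solution if $\inf_n\Pb(f_n\zeta_0\ge L)>0$.
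\end{lemma}

\begin{proof}
Let $S_j$ be the sum of the first $j$ waiting times at $x$, and put $\chi_x=\log\sup_j(S_j/j)$. The strong law gives $\chi_x\ge0$. Doob's inequality for the reverse martingale $S_j/j$ gives $\Pb(\chi_x>r)\le e^{-r}$, so $\E\chi_x\le1$. If $1+\Pi_x(\lambda)=j$, then $\lambda<S_j\le je^{\chi_x}$. Therefore
\begin{equation}\label{low}
\Z_t\succeq\beta_0\one+\G\Z_{t-1}-\chi_t .
\end{equation}
Iterating $k$ times gives $f_l\Z_{t-lk}\ge af_{l+1}\Z_{t-(l+1)k}-\Delta_l$, where
\[
\Delta_l=\sum_{h=0}^{k-1}f_l\G^h(\chi_{t-lk-h}+|\beta_0|\one).
\]
Also $\Z_{t-nk}\succeq\zeta_{t-nk}$, because $\nu_x\ge\beta_0$. Hence
\[
f_0\Z_t\ge a^n(f_n\zeta_{t-nk}-R),\qquad R=\sum_{l<n}a^{l-n}\Delta_l .
\]
The variable $R$ is nonnegative and independent of $\zeta_{t-nk}$, and $\E R\le(L-1)/2$. So $R\le L-1$ with probability at least $1/2$, which proves the first claim. For a solution, letting $n\to\infty$ contradicts the finiteness of $f_0\Z_t$.
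\end{proof}

Inequality \eqref{low} also justifies Remark 1. A solution has $Z_{i,0}\ge\beta_0\Sigma_n-R_n$, where $\Sigma_n=\sum_{l<n}s^l$, $R_n\ge0$ and $\E R_n\le\Sigma_n$. If $\beta_0>1$, Markov's inequality gives $Z_{i,0}\ge(\beta_0-1)\Sigma_n/2$ with probability at least $1-2/(1+\beta_0)$. This is impossible when $s\ge1$, since then $\Sigma_n\to\infty$.

\subsection{Proof of Theorem~\ref{T1}}

Put $D=d+1$. The \emph{parents} of $(i,t)$ are the at most $D$ points $(j,t-1)$ with $j=i$ or $a_{ij}=1$. An \emph{animal at} $o$ is a finite set of points that contains $o$ and in which every other point is a parent of a point of the set.

An animal with $m$ points has a spanning tree, which is a rooted subtree of the $D$-ary tree. So there are at most $\binom{Dm}{m-1}\le(eD)^m$ such animals. Put $\delta=\log(2eDM_1)$ and
\[
\Gamma_o=\sup_S\Bigl(\sum_{x\in S}\xi_x^2-\delta|S|\Bigr)_+ ,
\]
where $S$ runs over the animals at $o$. By Lemma~\ref{Lup},
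\begin{equation}\label{Gam}
\E e^{\Gamma_o}\le1+\sum_{m\ge1}(eDM_1e^{-\delta})^m=2 .
\end{equation}

Call $x=(i,t)$ \emph{active} if $y_x=(\G z_{t-1})_i-b$ is positive.

\begin{lemma}\label{Lenergy}
Let $\Cc$ be a finite set of active points that contains every active parent of its points. Let $\Pc$ be the set of all parents of points of $\Cc$. If $D|\Cc|<\kappa$, then
\[
b^2|\Cc|+\sum_{x\in\Cc\setminus\Pc}y_x^2\le d\sum_{x\in\Pc}\xi_x^2 .
\]
\end{lemma}

\begin{proof}
Let $\Cc_t$ and $\Pc_t$ be the sets of nodes that $\Cc$ and $\Pc$ contain at time $t$. The set $B=\Pc_{t-1}$ contains $\Cc_t$ and all its neighbors, and $|B|<\kappa$. The matrix $\G_B$ is self-adjoint for the inner product with weights $n_i$, so its norm is $\rho(\G_B)\le1$. Therefore
\[
\sum_{i\in\Cc_t}n_i(y_{i,t}+b)^2\le\sum_{i\in\Pc_{t-1}}n_iz_{i,t-1}^2 .
\]
By \eqref{zrec}, a point $x\in\Pc$ has $z_x^2\le\xi_x^2+y_x^2$ if it is active, and $z_x^2\le\xi_x^2$ otherwise. The active points of $\Pc$ are those of $\Cc\cap\Pc$. Sum over $t$ and use $(y+b)^2\ge y^2+b^2$. The terms $n_iy_{i,t}^2$ for the points of $\Cc\cap\Pc$ cancel. The result follows because $1\le n_i\le d$.
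\end{proof}

Define $\beta_*$ by requiring that $\beta_0\le\beta_*$ be equivalent to
\begin{equation}\label{bstar}
b\ge\max\bigl\{\sqrt{2d\delta(D+2)},\ 2\log(2eD)\bigr\}.
\end{equation}
Since $\delta\ge1$, this implies $b^2\ge4d$.

\begin{lemma}\label{Lcouple}
Let $\beta_0\le\beta_*$, and let $k,m\ge1$ satisfy $D(1+Dkm)<\kappa$. Let $\Omega$ be the event that $\Gamma_x\le m$ for all points with time in $(t_0,T]$. If $\kappa=\infty$, let $\Omega$ be the whole space instead. Then the following hold for $o=(i,t)$ with $t_0<t\le T$.
\begin{enumerate}
\item On $\Omega$ we have $z_o\le\xi_o+(d\Gamma_o)^{1/2}$.
\item If $\Y$ and $\Y'$ satisfy \eqref{model} and \eqref{dom} at the times $t-k+1,\dots,t$, then
\[
\Pb(Y_o\ne Y'_o,\ \Omega)\le e^{-k}+\Pb(\Gamma_o\ge k)\le3e^{-k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A path is a sequence of points, each a parent of the one before. The cluster $\Cc(o)$ consists of the points reached from $o$ by paths of active points. It is finite, and it is empty if $o$ is inactive, in which case $z_o=\xi_o$.

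Suppose that $\Cc=\Cc(o)$ is nonempty and $D|\Cc|<\kappa$. Then $\{o\}\cup\Pc$ is an animal at $o$ with at most $(D+1)|\Cc|$ points, and $o\notin\Pc$. Lemma~\ref{Lenergy} gives $b^2|\Cc|+y_o^2\le d\delta(D+1)|\Cc|+d\Gamma_o$. By \eqref{bstar},
\[
\tfrac12b^2|\Cc|+y_o^2\le d\Gamma_o .
\]
Hence $|\Cc(o)|\le\Gamma_o$ and $y_o\le(d\Gamma_o)^{1/2}$.

It remains to check $D|\Cc(o)|<\kappa$ on $\Omega$ when $\kappa$ is finite. We use induction on $t$. The clusters of the parents of $o$ have at most $m$ points each, so $|\Cc(o)|\le1+Dm$, as required.

(2) If the two processes disagree at a point where both obey \eqref{model}, they disagree at one of its parents. So $Y_o\ne Y'_o$ gives a path of $k$ disagreements that starts at $o$. At an inactive point both intensities are at most $e^{-b}$, by \eqref{dom}. A disagreement there forces the first waiting time to be at most $e^{-b}$.

The points of a path have distinct times, so their waiting times are independent. The probability that some path of $k$ points from $o$ has at least $k/2$ such short first waiting times is therefore at most $(2D)^ke^{-bk/2}\le e^{-k}$.

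Outside this event, the path of disagreements has at least $k/2$ active points. Let $\Cc$ be the union of their clusters. Then $|\Cc|\ge k/2$, and on $\Omega$ we have $D|\Cc|<\kappa$, because $|\Cc|\le km$ when $\kappa$ is finite. The union of the path and $\Pc$ is an animal at $o$ with at most $(D+2)|\Cc|$ points. Lemma~\ref{Lenergy} and \eqref{bstar} give $d\Gamma_o\ge b^2|\Cc|/2\ge dk$. Now apply \eqref{Gam}.
\end{proof}

\paragraph{Proof of (1).} The hypothesis means that $\kappa=\infty$. By \eqref{dom} and Lemma~\ref{Lcouple}(1),
\begin{equation}\label{env}
Z^{[t_0]}_x\le c_0+\xi_x+(d\Gamma_x)^{1/2}.
\end{equation}
All exponential moments of the right side are bounded uniformly in $x$, by Lemma~\ref{Lup} and \eqref{Gam}. So the limit $\Y^*$ of $\Y^{[t_0]}$ is a stable solution.

Now let $\Y$ start from $\Y_0$, and put $A=\sum_iZ_{i,0}^2<\infty$. Take $t_0<0$ and replace $\xi_{i,0}$ by $\max\{\xi_{i,0},Z_{i,0}\}$ in \eqref{zrec}. Then \eqref{dom} holds at positive times for both $\Y$ and $\Y^{[t_0]}$, and each $\Gamma_o$ increases by at most $A$. The proof of Lemma~\ref{Lcouple}(2) with $k=t$ gives
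\[
\Pb(Y_{i,t}\ne Y^{[t_0]}_{i,t})\le(1+2e^A)e^{-t}.
\]
Let $t_0\to-\infty$. \qed

\paragraph{Proof of (2).} Some finite $B$ has $a=\rho(\G_B)>1$. Let $f$ be a nonnegative left eigenvector of $\G_B$ for $a$, normalized to sum to one and extended by zero. Then $f\G\succeq af$. If $f_i>0$, then $f\zeta_0\ge f_i\zeta_{i,0}$, and this variable is unbounded for every copula. Apply Lemma~\ref{Lexp} with $k=1$ and $f_n=f$. \qed

\subsection{Proof of Theorem~\ref{T2}}

The process \eqref{zrec} is bounded above by $\bar z$, where $\bar z_t=0$ for $t\le t_0$ and
\[
\bar z_t=\xi_t+(\G\bar z_{t-1}-b\one)_+,\qquad t>t_0 .
\]
Since $\xi\le1+\xi^2$, Lemma~\ref{Lup} gives $M\ge1$ with $\E\exp(2K\sum_{x\in B}\xi_x)\le M^{|B|}$. Put $\alpha=\log(esM)$.

\begin{lemma}\label{Lbrw}
Suppose that $b>0$ and $b\ge s\alpha$. Let $g\succeq0$ be a finitely supported row vector such that all entries of $g\G^k$ are at most $K$, for every $k\ge0$. Then
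\[
\E\exp(g\bar z_t)\le\exp\{(\alpha+1/s)|g|_1\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: linearization.} We may assume that $n=t-t_0\ge1$. For $0\le k<n$ let $A_k=\{j:(\G\bar z_{t-k-1})_j>b\}$, so that $A_{n-1}$ is empty. Let $\mathbf P_k$ be $\G$ with the rows outside $A_k$ set to zero. Then
\[
\bar z_{t-k}=\xi_{t-k}-b\one_{A_k}+\mathbf P_k\bar z_{t-k-1}.
\]
Define $v_0=g$, $v_{k+1}=v_k\mathbf P_k$ and $\mu=\sum_{k<n}v_k\one_{A_k}$. The rows of $\G$ sum to $s$, so
\begin{equation}\label{lin}
g\bar z_t=\sum_{k<n}v_k\xi_{t-k}-b\mu,\qquad \sum_{k<n}|v_k|_1=|g|_1+s\mu .
\end{equation}
The weights $v_k$ depend on $\xi$, which is the difficulty. They satisfy $v_k(j)\le K$.

\emph{Step 2: a branching random walk.} Independently of the innovations, construct a forest $\mathcal T$ with generations $0,\dots,n-1$. Generation $0$ has a Poisson$(g_j)$ number of particles at each node $j$. A particle at $i$ has a Poisson$(G_{ij})$ number of children at each $j$. All these numbers are independent. A particle of generation $k$ at $j$ occupies the point $(j,t-k)$. Write $\E'$ and $\Pb'$ for integration over $\mathcal T$ with the innovations fixed.

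Prune $\mathcal T$ by deleting, for each $k$, the descendants of the particles of generation $k$ outside $A_k$. Let $Q_k(j)$ count the remaining particles of generation $k$ at $j$. Given the earlier generations, $Q_{k+1}$ has independent Poisson entries with mean vector $Q_k\mathbf P_k$. So $\E'Q_k=v_k$.

The entries of $Q_0-g$ and of the vectors $Q_l-Q_{l-1}\mathbf P_{l-1}$ are centered and mutually orthogonal. The one with indices $l$ and $i$ has variance $v_l(i)$. Consequently
\begin{align*}
\mathrm{Var}'\,Q_k(j)&=\sum_{l\le k}\sum_iv_l(i)\,(\mathbf P_l\cdots\mathbf P_{k-1})_{ij}^2\\
&\le\sum_{l\le k}\mx{\G^{k-l}}\,v_k(j)\le Kv_k(j),
\end{align*}
where an empty product is the identity. By the Cauchy--Schwarz inequality,
\begin{equation}\label{second}
\Pb'(Q_k(j)\ge1)\ge\frac{v_k(j)}{v_k(j)+K}\ge\frac{v_k(j)}{2K}.
\end{equation}

\emph{Step 3: removing the dependence.} A subforest is a set $\sigma$ of particles of $\mathcal T$ that contains the ancestors of its members. Let $\xi(\sigma)$ be the sum of $\xi_x$ over the distinct points that $\sigma$ occupies, and put
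\[
\Xi=\max_\sigma\{2K\xi(\sigma)-\alpha|\sigma|\}.
\]
The pruned forest is a subforest, and its mean size is $|g|_1+s\mu$. So \eqref{second} gives $\sum_kv_k\xi_{t-k}\le\E'\Xi+\alpha(|g|_1+s\mu)$. By \eqref{lin} and $b\ge s\alpha$,
\[
g\bar z_t\le\E'\Xi+\alpha|g|_1 .
\]
The forest $\mathcal T$ is independent of $\xi$, and $\sigma$ occupies at most $|\sigma|$ points. Jensen's inequality now yields
\[
\E\exp(\E'\Xi)\le\E'\sum_\sigma(Me^{-\alpha})^{|\sigma|}=\E'\sum_\sigma(es)^{-|\sigma|}.
\]
For a single tree with $l$ generations, let $F_l$ be the mean of the last sum taken over nonempty $\sigma$. Every particle has a Poisson$(s)$ number of children in total. Hence $F_0=0$ and $F_{l+1}=(es)^{-1}e^{sF_l}$, and by induction $F_l\le1/s$. The number of roots is Poisson$(|g|_1)$, so the mean for the whole forest is $e^{|g|_1F_n}\le e^{|g|_1/s}$.
\end{proof}

\paragraph{Proof of (1).} Suppose first that $\beta_2+\beta_1\gamma<1$, and choose $\gamma'>\gamma$ with $\beta_2+\beta_1\gamma'<1$. The binomial expansion of $\G^k$ gives $\mx{\G^k}\le C(\beta_2+\beta_1\gamma')^k$, so $K<\infty$.

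Now let $K<\infty$, and take $\beta_0$ so low that $b$ satisfies Lemma~\ref{Lbrw}. Given $r\ge1$, choose $k$ with $2r\mx{\G^l}\le K$ for all $l\ge k$. We have
\[
\bar z_t\preceq\sum_{l<k}\G^l\xi_{t-l}+\G^k\bar z_{t-k}.
\]
Each coordinate of the first term is a nonnegative combination of the $\xi_x$ with total weight $\sum_{l<k}s^l$. By convexity its exponential moments are bounded. For the second term apply Lemma~\ref{Lbrw} with $g=2re_i\G^k$, which has $|g|_1=2rs^k$. The Cauchy--Schwarz inequality then bounds $\E e^{r\bar z_{i,t}}$ uniformly in $i$ and $t_0$. The result follows from \eqref{dom}. \qed

\paragraph{Proof of (2).} By transitivity, every row of $\W^m$ attains $\mx{\W^m}$. So this sequence is supermultiplicative, and $\mx{\W^m}^{1/m}\to\gamma>0$. Choose $0<\gamma'<\gamma$ with $\beta_2+\beta_1\gamma'>1$. Then $\mx{\W^m}\ge c\gamma'^m$ for all $m$, and
\[
(k+1)\mx{\G^k}\ge\sum_{m=0}^k\binom km\beta_1^m\beta_2^{k-m}\mx{\W^m}\ge c(\beta_2+\beta_1\gamma')^k .
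\]
Thus $a=\mx{\G^k}>1$ for some $k$. Every row of $\G^k$ attains $a$, so there are nodes $j_0,j_1,\dots$ with $(\G^k)_{j_nj_{n+1}}=a$. Apply Lemma~\ref{Lexp} with $f_n=e_{j_n}$. The probability $\Pb(\zeta_{j_n,0}\ge L)$ is positive and does not depend on $n$. \qed

\subsection{Proof of Theorem~\ref{T3}}

Let $s\le1$ and $\beta_0<0$. The inequality of arithmetic and geometric means gives
\[
e^{\nu_{i,t}}\le e^{\beta_0}\sum_j(G_{ij}/s)(1+Y_{j,t-1}).
\]
By induction $\E(1+Y^{[t_0]}_{i,t})\le(1-e^{\beta_0})^{-1}$, so the limit of $\Y^{[t_0]}$ is a solution.

Let $s>1$. By de Finetti's theorem, the $U_i$ are independent and identically distributed given a random measure. Let $Q(u)$ be the conditional probability of $U_i>u$, so that $\Pb(U_i>u,\ i\in B)=\E Q(u)^{|B|}$. Since A1 fails, $Q(u)$ has essential supremum one for every $u<1$.

Fix $m\ge1$ and take $u=\exp(-e^{\beta_0}/m)$. With some probability $p_m>0$, each of the first $m$ draws from the copula at time $0$ has $Q(u)\ge1-1/(4m)$. Given such random measures, each node has $\Pi_{i,0}(e^{\beta_0})\ge m$ with probability at least $3/4$. Let $f$ be any probability vector. By Markov's inequality, the nodes where this fails have $f$-mass at most $1/2$ with conditional probability at least $1/2$. Hence
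\[
\Pb\bigl(f\zeta_0\ge\tfrac12\log(1+m)\bigr)\ge p_m/2 .
\]
Apply Lemma~\ref{Lexp} with $k=1$, $a=s$ and $f_n=e_i(\G/s)^n$, choosing $m$ so that $\log(1+m)\ge2L$. \qed

\subsection{Proofs of Theorem~\ref{T4} and Corollary~\ref{Cor}}

For part 1 of the theorem, note that $\kappa\le N$. By enlarging $C$ we may assume that $\kappa$ exceeds any fixed constant. Use Lemma~\ref{Lcouple} with $t_0=0$, $k=1$ and $m=\kappa/(2D^2)$. Outside an event of probability at most $(2+M_1)NTe^{-m}$, both $\Gamma_x\le m$ and $\xi_x^2\le m$ hold at all $NT$ points. Then $Z_x\le c_0+\sqrt m+\sqrt{dm}\le N$ at all of them.

For part 2, take $B$ with $|B|=\kappa_\eta$ and $\rho(\G_B)\ge1+\eta$, and let $f$ be its normalized left eigenvector as before. Use Lemma~\ref{Lexp} with $k=1$, $a=1+\eta$ and the least $n$ such that $a^n>N$. Put $p=\Pb(\zeta_x\ge L)>0$. For the independence copula, $\Pb(f\zeta_0\ge L)\ge p^{\kappa_\eta}$. So each of the disjoint blocks of $n+1$ time points ends with $\max_iZ_{i,t}>N$ on an event of probability at least $p^{\kappa_\eta}/2$, and these events are independent. Hence $\E\tau\le2(n+1)p^{-\kappa_\eta}$. \qed

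\medskip
For part 1 of the corollary, fix $\epsilon>0$ with $\beta_2+\beta_1(\rho_d+\epsilon)<1$. By the theorem of \citet{F08}, with probability tending to one all eigenvalues of $\W$ except the largest have modulus at most $\rho_d+\epsilon$. Separating the constant component of a vector supported on $B$ then gives
\[
\rho(\W_B)\le\rho_d+\epsilon+|B|/N .
\]
So $\kappa\ge cN$, while $\kappa_{s-1}\le N$. Apply Theorems~\ref{T4} and~\ref{T5}.

For part 2 we use the Alon--Boppana argument. Let $B$ be the ball of radius $m$ around a node $i$. Closed walks in the $d$-regular tree project injectively to closed walks in the network. Hence $\rho(\W_B)^{2m}\ge(\W^{2m})_{ii}\ge p_{2m}$, where $p_{2m}$ is the return probability in the tree. Since $p_{2m}^{1/(2m)}\to\rho_d$, there are $m$ and $\eta>0$, independent of the network, with $\kappa_\eta\le D^m$. Apply Theorem~\ref{T4}(2). \qed

\subsection{Proof of Theorem~\ref{T5}}

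Put $n=NT$. Use Lemma~\ref{Lcouple} with $t_0=0$ and $m=2\log n$. For each fixed $k$ its hypothesis holds for large $N$, and $\Pb(\Omega^c)\le2/n$. On $\Omega$ the bound \eqref{env} holds up to time $T$, for all processes started from zero at nonnegative times. Hence, for every $r$,
\begin{equation}\label{mom}
\sup_x\E\bigl(e^{r|\rb_x|_1}1_\Omega\bigr)\le C_r,\qquad \frac1n\sum_xe^{r|\rb_x|_1}=O_p(1).
\end{equation}

\emph{The Hessian.} For $x=(i,t)$ put $\lambda_x=e^{\nu_x}$ and $h_x=\lambda_x\rb_x\rb_x^\top$. Let $h_x^k$ be the same matrix computed from the process started from zero at time $\max(t-1-k,0)$. Lemma~\ref{Lcouple}(2), applied to the parents of $x$, gives $\Pb(h_x\ne h^k_x,\Omega)\le3De^{-k}$. By \eqref{env} and the Cauchy--Schwarz inequality,
\[
\E(\|h_x-h_x^k\|1_\Omega)\le Ce^{-k/2}.
\]
For fixed $k$ the matrices $h_x^k$ have bounded moments, because $z_t\preceq\xi_t+\G z_{t-1}$. Each is independent of $h^k_{x'}$ for all but a bounded number of $x'$. So their average concentrates around its mean. Let $k=k_N$ grow slowly, and put $\bar\Hb_N=n^{-1}\sum_x\E h_x^k$. Then $n^{-1}\Hb_{NT}(\tb_0)-\bar\Hb_N\to\mathbf 0$ in probability, and $\bar\Hb_N$ is bounded by \eqref{mom}.

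\emph{Nonsingularity.} Let $t\ge2$, and consider the process that defines $h_x^k$. By \eqref{env}, with probability at least $1/2$ the intensities at the parents of $x$ all lie in $[e^{\beta_0},C]$, where $C$ does not depend on $k$. Given the past, the counts at the parents are independent Poisson variables. So each of the following configurations has probability at least $c$: all counts vanish; only node $i$ has a nonzero count, equal to one; only a given neighbor has a nonzero count, equal to one. The corresponding values of $\rb_x^\top$ are
\[
(1,0,0),\qquad(1,0,\log2),\qquad(1,n_i^{-1}\log2,0).
\]
Since $\lambda_x\ge e^{\beta_0}$ and $n_i\le d$, the eigenvalues of $\E h_x^k$ are bounded away from zero. At least half of the points have $t\ge2$, so the same holds for $\bar\Hb_N$. By passing to subsequences we may assume that $\bar\Hb_N$ converges to a positive definite matrix $\Hb$.

\emph{The score.} Order the points by time and then by node. The score $\mathbf S=\sum_x\rb_x(Y_x-\lambda_x)$ is then a sum of square integrable martingale differences, and its conditional variance is $\Hb_{NT}(\tb_0)$. The sum of the conditional fourth moments is at most $\sum_x|\rb_x|_1^4(\lambda_x+3\lambda_x^2)$, which is $O_p(n)$ by \eqref{mom}. So the conditional Lindeberg condition holds. The martingale central limit theorem \citep[Cor.~3.1]{HH80} gives $n^{-1/2}\mathbf S\to N(\mathbf 0,\Hb)$ in distribution.

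\emph{Conclusion.} By \eqref{mom}, the third derivatives of $l_{NT}$ are $O_p(n)$ uniformly on bounded sets. Hence, for each $\mathbf a\in\mathbb R^3$,
\[
l_{NT}(\tb_0+n^{-1/2}\mathbf a)-l_{NT}(\tb_0)=n^{-1/2}\mathbf a^\top\mathbf S-\tfrac12\mathbf a^\top\Hb\mathbf a+o_p(1).
\]
The left side is concave in $\mathbf a$, so the expansion is uniform on compact sets by the convexity lemma of \citet{P91}. It follows that $\hat\tb$ exists with probability tending to one and that
\[
\sqrt n(\hat\tb-\tb_0)=\Hb^{-1}n^{-1/2}\mathbf S+o_p(1).
\]
The bound on the third derivatives also gives $n^{-1}\Hb_{NT}(\hat\tb)\to\Hb$ in probability. The limit of the studentized estimator is thus $N(\mathbf 0,\mathbf I_3)$ along every such subsequence, which completes the proof. \qed

\end{document}
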